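# The Cost of a Second Channel in Deep Graph Convolutional Networks: Stability and Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the known stability bounds for deep graph convolutional networks (GCNs), the width enters only through the spectral norms of the weights. We ask how much width matters once these norms are fixed. For every invertible filter, depth and width, we identify a quantity that determines the worst-case generalization gap, up to polynomial factors in depth and width and up to logarithms. For nonnegative filters, this quantity does not depend on the width. For every high-pass filter given by an entire function, there are graphs on which a second channel increases it exponentially in the depth $K$. We also construct graphs on which all one-channel tanh or ELU networks generalize from $(1+\varepsilon)^K$ labels, while one epoch of SGD on a two-channel network with the same norm bound overfits $(2-\varepsilon)^K$ labels. Over the full class of smooth Lipschitz activations, the base 2 is optimal.

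## 1. Introduction

Graph convolutional networks [1] are a standard tool for predicting node labels in citation, social and other networks. Each layer mixes the nodes with a fixed graph filter, mixes the channels with a trainable matrix, and applies an activation. Since labels are often scarce, it is important to know how the filter, the depth and the width affect generalization.

Verma and Zhang [2] proved that stochastic gradient descent (SGD) on a single-layer GCN is uniformly stable. Yang, Li, Feng and Zhuang [3] extended this to $K$ hidden layers. Their bound is built from powers of $BC_g$, where $B$ bounds the spectral norms of the weights and $C_g$ is the spectral norm of the filter. They attribute the influence of width to its influence on $B$, and they note that their bound treats low-pass and high-pass filters alike.

Both observations concern an upper bound. This leaves a question about the networks themselves: *if $B$, the graph and the depth are fixed, can adding a channel change the exponential rate at which depth harms generalization?*

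In this paper, we show that it can, and that the signs of the filter are responsible. In one channel, messages of conflicting signs must partly cancel. In two channels, they can point in different directions and avoid some of the cancellation. This saving can be repeated in every layer.

The key contributions are as follows:

- We introduce the *gated gain* of a filter and prove nearly matching upper and lower generalization bounds in terms of it (Theorem 1). It also sharpens the stability bound of [3] (Theorem 3).
- We prove a separation of $2^K$ in the number of labels between one and two channels, up to an arbitrarily small loss in the base. SGD realizes it (Theorem 2).
- We show that an exponential effect of width occurs for every entire high-pass filter (Theorem 4) and for no nonnegative filter (Section 5).

Section 2 reviews related work and Section 3 fixes the setting. Section 4 presents the main results. Section 5 evaluates the bounds for common filters, Section 6 treats high-pass filters and larger widths, and Section 7 concludes. The proofs are in the Appendix.

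## 2. Related Work

**Algorithmic Stability.** The analyses in [2, 3] follow the coupling argument of Hardt et al. [4], as does our Theorem 3. Cong et al. [5] study deep GCNs through transductive stability. These works estimate each layer separately and multiply the estimates, which hides the effect studied here.

**Rademacher Complexity.** Esser et al. [6] and Tang and Liu [7] obtain bounds involving powers of the row-sum norm of the filter. Martirosyan et al. [8] use products of spectral bounds for deep spectral networks. Lv [9] gives upper and lower bounds for one hidden layer, where the lower bound uses a linear activation and a single channel. For ordinary networks, spectral norms alone are known not to give width-independent sample complexity [10]. That result lets the width grow at fixed depth. Ours compares widths one and two, and the difference is exponential in depth.

**Other Methodologies.** Maximizing over the slopes of the activation is a standard way to bound Lipschitz constants [11, 12], and the resulting bound simplifies for nonnegative weights [13]. Wang et al. [12] connect this maximization with Grothendieck's inequality for one hidden layer. Our Proposition 1 is a layerwise application of Krivine's lattice form of that inequality [14].

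Our constructions borrow three classical ideas: the CHSH sign matrix [15], the gap between signs and unit vectors on a triangle, familiar from MAX-CUT [16], and stabilization by frequent projection [17]. What is new is that these gaps can be compounded through the layers of a GCN and turned into generalization gaps.

## 3. Preliminaries and Notations

**Table 1.** Frequently used notations.

| Notation | Description |
|---|---|
| $G=g(\mathbf L)$, $C_g$ | the graph filter and its spectral norm |
| $N,\ K,\ d$ | numbers of nodes, hidden layers and hidden channels |
| $m,\ \eta,\ T$ | sample size, learning rate and number of iterations |
| $\lVert\cdot\rVert_\infty$ | largest absolute row sum |
| $\lVert\cdot\rVert_{2,\infty}$ | largest Euclidean norm of a row |
| $\odot$ | entrywise product |
| $c,\ C$ | positive constants that may change between lines |

### 3.1. Deep Graph Convolutional Networks

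Graphs are undirected, with nonnegative edge weights and possibly loops. Let $\mathbf A$ and $\mathbf D$ be the adjacency and degree matrices. The Laplacian $\mathbf L$ is $\mathbf D-\mathbf A$ or a normalized version of it. The feature matrix $X$ has any number of columns and satisfies $\|X\|_{2,\infty}\le1$. As in [3], we put $X^{(0)}=X$ and

$$Z^{(k)}=GX^{(k-1)}W^{(k)},\qquad X^{(k)}=\sigma(Z^{(k)}),\qquad k=1,\dots,K+1 .$$

The $K\ge1$ hidden layers have $d$ channels, and $W^{(K+1)}$ is a column vector. The prediction at node $v$ is $f(v|\theta)=X^{(K+1)}_v$, where $\theta=(W^{(1)},\dots,W^{(K+1)})$. We write $\Theta_d$ for the set of parameters with $\|W^{(k)}\|_2\le B$ for all $k$.

### 3.2. The SGD Algorithm

The training set $\mathcal S$ consists of $m$ independent node–label pairs from a distribution $\mathcal D$. Let $R(\theta)$ and $R_{emp}(\theta)$ be the mean losses under $\mathcal D$ and on $\mathcal S$. From a fixed initialization, SGD draws $(v_t,y_t)$ uniformly from $\mathcal S$ and updates

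$$\theta_t=\theta_{t-1}-\eta\nabla_\theta\,\ell\big(f(v_t|\theta_{t-1}),y_t\big).$$

We consider the gap of SGD and the uniform gap,

$$\epsilon_{gen}=\mathbb E_{\mathcal A}\big[R(\theta_T)-R_{emp}(\theta_T)\big],\qquad \Delta_d=\sup_{\theta\in\Theta_d}\big[R(\theta)-R_{emp}(\theta)\big].$$

Here $\mathbb E_{\mathcal A}$ averages over the draws of SGD.

### 3.3. Uniform Stability and Gated Gain

**Definition 1 (Uniform stability).** The stability $\mu_m$ is the largest change in $\mathbb E_{\mathcal A}\,\ell(f(v|\theta_T),y)$ caused by replacing one training sample, over all $\mathcal S$ and $(v,y)$.

It is known that $\mathbb E\,\epsilon_{gen}\le\mu_m$ [4].

**Definition 2 (Gated gain).** Let $\mathcal I$ be $[-1,1]$ or $[0,1]$. A *chain* of width $d$ is a sequence of $N\times d$ matrices

$$Z_1=GY,\qquad Z_{j+1}=G\,(S_j\odot Z_j)\,U_j ,$$

where $\|Y\|_{2,\infty}\le1$, the *gates* $S_j$ have entries in $\mathcal I$, and $\|U_j\|_2\le1$. The gated gain $\Gamma_{k,d}=\Gamma^{\mathcal I}_{k,d}(G)$ is the maximum of $\|Z_k\|_{2,\infty}$ over all chains.

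The gain does not change when the graph is replaced by a disjoint union of copies of itself. Bounding each step in $\|\cdot\|_{2,\infty}$ or in the Frobenius norm gives

$$\Gamma_{k,d}\le\min\big\{\|G\|_\infty^k,\ \sqrt N\,C_g^k\big\}.\tag{1}$$

## 4. Main Results

### 4.1. Assumptions

We use the assumptions of [3], with the Lipschitz constant of $\sigma$ normalized to one and the loss defined for all real predictions.

**Assumption 1.** We have $\sigma(0)=0$, and $\sigma'$ is $\nu$-Lipschitz with values in $\mathcal I$. The choice $\mathcal I=[-1,1]$ gives the full class of [3]. The choice $\mathcal I=[0,1]$ gives its monotone members, including tanh and ELU.

**Assumption 2.** The loss takes values in $[0,M]$. It is $\alpha_\ell$-Lipschitz and $\nu_\ell$-smooth in the prediction.

**Assumption 3.** The iterates of SGD lie in $\Theta_d$. In particular, $\epsilon_{gen}\le\Delta_d$.

For the lower bounds, we take any loss satisfying Assumption 2 that equals $(\hat y-y)^2$ when $|\hat y-y|\le1$. We abbreviate

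$$\Lambda=B^K\Gamma_{K+1,d},\qquad \Xi=B^{-1}+2\nu\sum_{k=1}^{K+1}B^{k-1}\Gamma_{k,d}.$$

### 4.2. Generalization Gap

The first theorem shows that the gated gain is the right measure of a filter.

**Theorem 1 (Generalization gap for deep GCNs).** Let $G$ be any real $N\times N$ matrix.

(a) Under Assumptions 1 and 2, for an absolute constant $C$,

$$\mathbb E\,\Delta_d\le C\alpha_\ell\,dK\sqrt{\log(2N)}\,\log(2m)\;\frac{B^{K+1}\Gamma_{K+1,d}}{\sqrt m}.$$

With probability at least $1-\delta$, we have $\Delta_d\le\mathbb E\,\Delta_d+M\sqrt{\log(1/\delta)/(2m)}$.

(b) Let $G$ be invertible, $\mathcal I=[-1,1]$ and $\sigma=\sin$. Suppose that $B\ge15\sqrt{Kd}\,\|G^{-1}\|_\infty$ and $m\ge B^2(4\Xi+\Lambda)^2$. On $2m$ disjoint copies of the graph, there are features and a distribution such that, for every sample,

$$\Delta_d\ge\frac1{32}\,\frac{B^{K+1}\Gamma_{K+1,d}}{\sqrt m}.$$

An exponential effect of width must therefore come from the dependence of $\Gamma_{K+1,d}$ on $d$. The next theorem exhibits such an effect for SGD, with standard activations and $B=1$.

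**Theorem 2 (One channel versus two).** Let $\sigma$ be tanh or ELU with $\mathcal I=[0,1]$, or sin with $\mathcal I=[-1,1]$. Let $B=1$ and $0<\varepsilon<1/10$. There are $c,C>0$, depending only on $\sigma$, $\varepsilon$ and the loss, with the following property.

For all $K\ge2$ and $m\le(2-\varepsilon)^K/16$, there are a graph with $N\le mC^K$ nodes, a quadratic filter $g(\mathbf D-\mathbf A)$ with $C_g\le1$, features and a distribution such that:

(a) With one channel, $\Gamma_{k,1}\le C(1+\varepsilon)^k$ for all $k$. Consequently,

$$\mathbb E\,\Delta_1\le CK^{5/2}(1+\varepsilon)^K/\sqrt m .$$

(b) With two channels, there is an initialization from which SGD with $\eta=1/m$ never leaves $\Theta_2$. It satisfies $\epsilon_{gen}\ge c$ for every sample and every $T\ge m$.

**Remarks.**

- **Size of the separation.** For $m=\lfloor(2-\varepsilon)^K/16\rfloor$, every one-channel algorithm with output in $\Theta_1$ has expected gap at most $m^{-1/2+O(\varepsilon)}$. Two-channel SGD has a constant gap after one epoch, and hence $\mu_m\ge c$. The graph, the data, $\sigma$, $K$ and $B$ are the same in both cases.
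- **Optimality.** For $\mathcal I=[-1,1]$, Proposition 1 below gives $\Gamma_{K+1,2}\le2^{K/2}\Gamma_{K+1,1}$. By Theorem 1(a), the gain bound in (a) therefore forces two-channel networks to generalize from $2^K(1+\varepsilon)^{2K}$ labels, up to logarithms and powers of $K$. So the base 2 cannot be increased.

Table 2 compares the ways in which the filter enters existing bounds. By (1), the gated gain never exceeds $\|G\|_\infty^{K+1}$. For features of unit norm, it never exceeds the factor of [3] either.

**Table 2.** Dependence of generalization bounds on the filter.

| Reference | Architecture | Filter factor |
|---|---|---|
| [2] | single layer | $C_g$ |
| [9] | one hidden layer | $C_g$ and node degrees |
| [6, 7] | multilayer | powers of $\lVert G\rVert_\infty$ |
| [3] | deep | $C_g^{K+1}\lVert X\rVert_F$ |
| This paper | deep | $\Gamma_{K+1,d}$ |

### 4.3. Stability Upper Bound

**Theorem 3 (Uniform stability of deep GCNs).** Under Assumptions 1–3, with $\kappa=(K+1)\Lambda(\nu_\ell\Lambda+\alpha_\ell\Xi)$,

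$$\mu_m\le\frac{2(K+1)\eta\alpha_\ell^2\Lambda^2}{m}\sum_{t=0}^{T-1}(1+\eta\kappa)^t .$$

The proof has two steps.

- **Step 1:** We write the variations of the output and its gradient as sums of chains. This gives Lemma 1.
- **Step 2:** We insert these estimates into the SGD recursion of [3, 4].

Define

$$\operatorname{dist}(\theta,\theta')=\|X(W^{(1)}-W'^{(1)})\|_{2,\infty}+\sum_{k=2}^{K+1}\|W^{(k)}-W'^{(k)}\|_2 .$$

**Lemma 1.** Let $\theta,\theta'\in\Theta_d$, and let Assumption 1 hold. Then

$$\|Z^{(k)}-Z'^{(k)}\|_{2,\infty}\le B^{k-1}\Gamma_{k,d}\operatorname{dist}(\theta,\theta').\tag{2}$$

Moreover, for every node, every layer $j$ and every $V$ with $\|V\|_2\le1$,

$$|\langle\nabla_{W^{(j)}}f(\theta),V\rangle|\le\Lambda,\qquad |\langle\nabla_{W^{(j)}}f(\theta)-\nabla_{W^{(j)}}f(\theta'),V\rangle|\le\Lambda\,\Xi\operatorname{dist}(\theta,\theta').\tag{3}$$

## 5. Examples

We address three questions by direct calculation.

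**Q1: Does width affect the gain of a nonnegative filter?** Let $|Z|$ denote the vector of row norms of $Z$. If $G$ has nonnegative entries, every chain satisfies $|Z_{j+1}|\le G|Z_j|$ entrywise. Equality holds when $Y$ has equal rows, all gates equal one and $U_j=\mathbf I$. Hence

$$\Gamma_{k,d}=\|G^k\|_\infty\quad\text{for every }d .$$

The width experiments of [3] use a nonnegative filter, so the mechanism of Theorem 2 is absent from them.

**Q2: What is the gain of the normalized filters?** For $\mathbf I+\mathbf D^{-1}\mathbf A$, it is exactly $2^k$. In comparison, [3] reports $C_g=4.746$, $4.690$ and $7.131$ for this filter on Cora, Citeseer and Pubmed. The filter $\tilde{\mathbf D}^{-1/2}\tilde{\mathbf A}\tilde{\mathbf D}^{-1/2}$ of [1] fixes the vector $\tilde{\mathbf D}^{1/2}\mathbf 1$. Its gain is therefore at most $(\tilde d_{\max}/\tilde d_{\min})^{1/2}$ at every depth.

**Q3: Must the graphs in Theorem 2 be large?** For symmetric $G$, we have $\Gamma_{k,1}\ge\|G^k\|_\infty\ge C_g^k$. Together with (1), this gives $\Gamma_{k,d}\le\sqrt N\,\Gamma_{k,1}$. An exponential separation for a symmetric filter thus requires exponentially many nodes.

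## 6. Theoretical Implications

### 6.1. Extension to High-Pass Filters

The filter in Theorem 2 is chosen together with the graph. A weaker exponential separation holds for each fixed filter that favors some frequency in $(0,1]$ over frequency zero.

**Theorem 4.** Let $g$ be a real entire function with $|g(\lambda)|>|g(0)|$ for some $\lambda\in(0,1]$. There are $c>0$ and $\rho>1$ such that, for every $K\ge2$, some graph with $O(K)$ nodes satisfies

$$\Gamma^{[0,1]}_{K+1,2}(G)\ \ge\ c\,\rho^K\,\Gamma^{[-1,1]}_{K+1,1}(G),\qquad G=g(\mathbf I-\mathbf D^{-1}\mathbf A).$$

For $\sigma=\sin$ and suitable $B$, $m$ and data on copies of this graph, $\mathbb E\,\Delta_2\ge\rho^KK^{-O(1)}\,\mathbb E\,\Delta_1$.

Theorem 4 covers the high-pass filter $1-e^{-a\lambda^2}$ considered in [3]. It also covers $\mathbf I-\mathbf D^{-1}\mathbf A$, whereas the gain of $\mathbf I+\mathbf D^{-1}\mathbf A$ is independent of width. The value of $\rho$ given by our proof is very close to one.

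### 6.2. Extension to Arbitrary Width

Let $\mathfrak K_d$ be the real Grothendieck constant of order $d$. Krivine [18] proved that $\mathfrak K_2=\sqrt2$ and that $\mathfrak K_d<1.783$ for all $d$.

**Proposition 1.** For $\mathcal I=[-1,1]$ and every $G$, we have $\Gamma_{K+1,d}\le\mathfrak K_d^{\,K}\,\Gamma_{K+1,1}$.

Thus the second channel can cost a factor $\sqrt2$ per layer, while any number of channels together cost less than $1.783$ per layer.

## 7. Conclusion and Further Remarks

At fixed spectral norms, width can change the exponential dependence of the generalization gap on depth. This cannot happen for nonnegative filters, and it does happen on suitable graphs for every entire high-pass filter. Our lower bounds are worst-case statements, with designed edge weights and, in Theorem 2, a designed initialization. Two questions remain open.

*What is the exact cost of unlimited width?* For the full activation class, our results place it between $\sqrt2$ and Grothendieck's constant per layer.

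*Does the effect occur in ordinary training?* Heterophilic graphs, on which high-pass filters are commonly used, are the natural place to look for it under random initialization.

## Appendix: Preliminaries

We use three known results. Symbols introduced within an appendix are local to it.

**(P1)** Suppose a class of predictors is bounded by $b$ and has sup-norm covering numbers $\mathcal N(\cdot)$. Symmetrization, contraction and Dudley's bound [19, 20] give, for $0<a\le b$,

$$\mathbb E\sup(R-R_{emp})\le C\alpha_\ell\Big(a+m^{-1/2}\int_a^b\sqrt{\log\mathcal N(s)}\,ds\Big).$$

**(P2)** The dual Sudakov inequality [19] states that, for any seminorm $p$, the Euclidean unit ball is covered by $\exp(C(\mathbb E\,p(\xi))^2/s^2)$ balls of $p$-radius $s$. Here $\xi$ is a standard Gaussian vector.

**(P3)** Suppose $\sum a_{vu}\epsilon_v\epsilon'_u\le1$ for all signs $\epsilon_v,\epsilon'_u$. Then $\sum a_{vu}\langle x_v,y_u\rangle\le\mathfrak K_d$ for all vectors $x_v,y_u$ in the unit ball of $\mathbb R^d$ [18].

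## Appendix A: Proofs of Lemma 1 and Theorem 3

**Proof of Lemma 1.** By the mean value theorem, $\sigma(Z)-\sigma(Z')=S\odot(Z-Z')$ for some gate $S$. Taking $Z'=0$ also writes $\sigma(Z)$ as a gate applied to $Z$. We pad the last weight vector with zero columns.

Suppose first that $\theta$ and $\theta'$ differ only in layer $j\le k$. Use the second representation before layer $j$, and the first from layer $j$ on. This writes $Z^{(k)}-Z'^{(k)}$ as a chain in which $W^{(j)}$ is replaced by $W^{(j)}-W'^{(j)}$. Normalizing the input and the weights gives (2). The general case follows by changing one layer at a time.

Next, $\langle\nabla_{W^{(j)}}f,V\rangle$ is obtained by propagating $GX^{(j-1)}V$ through the gates $\sigma'(Z^{(i)})$, $i\ge j$, and the weights $W^{(i)}$, $i>j$. This is a chain containing $V$ and $K$ weights of norm at most $B$. The first inequality in (3) follows.

For the second inequality, change the ingredients of this expression one at a time.

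- Changing $X^{(j-1)}$ and the weights $W^{(i)}$, $i>j$, produces chains with one weight replaced by its variation. Their total is at most $B^{-1}\Lambda\operatorname{dist}(\theta,\theta')$.
- By (2), the entries of $\sigma'(Z^{(i)})-\sigma'(Z'^{(i)})$ are bounded by $e_i=\nu B^{i-1}\Gamma_{i,d}\operatorname{dist}(\theta,\theta')$. This matrix is $e_i$ times a difference of two gates with entries in $[0,1]$, so it contributes at most $2e_i\Lambda$.

Summing these contributions proves (3). ∎

**Proof of Theorem 3.** Run SGD on two neighboring training sets with the same indices. Put $e_t=\mathbb E_{\mathcal A}\sum_k\|W_t^{(k)}-W_t'^{(k)}\|_2$, and note that the sum inside dominates $\operatorname{dist}(\theta_t,\theta'_t)$.

On a common sample, (2) and (3) show that the loss gradients in each layer differ in spectral norm by at most $\Lambda(\nu_\ell\Lambda+\alpha_\ell\Xi)$ times the distance. With probability $1/m$ the samples differ, and then the gradients differ by at most $2\alpha_\ell\Lambda$. Hence $e_0=0$ and

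$$e_t\le(1+\eta\kappa)e_{t-1}+2(K+1)\eta\alpha_\ell\Lambda/m .$$

Finally, (2) bounds the change in the expected test loss by $\alpha_\ell\Lambda e_T$. ∎

## Appendix B: Proof of Theorem 1

**Part (a).** We cover $\Theta_d$ in the pseudometric $\operatorname{dist}$ at radius $sB$, where $0<s\le1$.

The first weight matrix has Frobenius norm at most $B\sqrt d$. A standard Gaussian matrix $\xi$ of the same shape satisfies $\mathbb E\|X\xi\|_{2,\infty}\le\sqrt d+\sqrt{2\log N}$. By (P2), the first layer has a cover of radius $sB/2$ and log-cardinality at most $Cd(d+\log N)/s^2$. After adjusting $C$, its centers can be taken in the constraint set.

By comparing volumes, each other layer has a cover of radius $sB/(2K)$ and log-cardinality at most $d^2\log(1+4K/s)$. By (2), the predictors are bounded by $B\Lambda$ and satisfy

$$\log\mathcal N(sB\Lambda)\le Cd^2K^2\log(2N)/s^2 .$$

Apply (P1) with $a=B\Lambda/\sqrt m$. The probability statement is McDiarmid's inequality.

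**Part (b).** A chain is linear in each $S_j$ and each $U_j$. Its maximum is therefore attained with sign matrices $S_j$ and orthogonal matrices $U_j$. Fix such a chain, with input $Y$. Choose a node $v$ and a unit vector $u$ with $(Z_{K+1})_vu=\Gamma_{K+1,d}$. Set $W^{(k+1)}=BU_k$ for $1\le k<K$, and $W^{(K+1)}=BU_Ku$.

We construct hidden features whose slopes approximate the gates. Start from $X^{(K)}=0$. For $k=K,\dots,1$, define $Z^{(k)}$ entrywise as $\arcsin X^{(k)}$ where $S_k=1$, and as $\pi-\arcsin X^{(k)}$ where $S_k=-1$. If $k>1$, put

$$X^{(k-1)}=G^{-1}Z^{(k)}U_{k-1}^\top/B .$$

The entries of $Z^{(k)}$ are less than 5 in absolute value. So the entries of $X^{(k-1)}$ are at most $1/(3\sqrt K)$ in absolute value, and the recursion is well defined. Moreover, $|\cos Z^{(k)}-S_k|\le1/(9K)$ entrywise. The matrix $Y^\circ=G^{-1}Z^{(1)}$ satisfies $\|Y^\circ\|_{2,\infty}\le B/3$.

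Use one shared block of $d$ feature coordinates, and one private block for each copy of the graph. Copy $a$ has features $2Y^\circ/B$ in the shared block, $Y/2$ in its own block, and zero elsewhere. All rows have norm at most one. Let $W^{(1)}$ consist of the blocks $\frac B2\mathbf I,s_1\mathbf I,\dots,s_{2m}\mathbf I$.

On copy $a$, we have $XW^{(1)}=Y^\circ+s_aY/2$. Denote the output at $v$ by $F(s_a)$, so that $F(0)=0$. Replacing the gates $S_k$ by $\cos Z^{(k)}$ one at a time gives

$$F'(0)\ge\tfrac12\big(1-\tfrac19\big)\Lambda\ge\Lambda/4 .$$

Let $s=B/(2\sqrt m)$, which is at most $1/(8\Xi+2\Lambda)$. Then (3) yields $\Lambda s/8\le F(s)\le1$.

Let $\mathcal D$ be uniform on the copies of $v$, with label 1. Put $s_a=s$ on the sampled copies and $s_a=0$ on the others. Then $\|W^{(1)}\|_2^2\le B^2/2$. Each training loss is $(1-F(s))^2\le1-F(s)$, while at least half of the copies have loss 1. Therefore

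$$\Delta_d\ge F(s)/2\ge B\Lambda/(32\sqrt m).\qquad∎$$

## Appendix C: Proof of Theorem 2

We first build a layered network, then realize it on an undirected graph, and finally follow SGD exactly.

### C.1. A cell with eight nodes

Let $\iota\in\{1,2\}$ be the length of $\mathcal I$. All three activations have $\sigma'(0)=1$ and $\inf\sigma'=\min\mathcal I$. Hence there is a $t_0$ for which

$$\beta=(1-\sigma'(t_0))/\iota,\qquad\gamma=\sqrt2\,\beta$$

satisfy $\gamma^2\ge2-\varepsilon$. Define $\psi(x)=[\sigma(x)-\sigma(t_0+x)+\sigma(t_0)]/\iota$. Then

$$|\psi(x)-\beta x|\le\nu x^2.\tag{4}$$

A *cell* has nodes $(i,j,\pm)$ with $i,j\in\{0,1\}$. Define $Q\in\mathbb R^{8\times8}$ and $E\in\mathbb R^{8\times2}$ by

$$(Qy)_{ij\pm}=\frac1{2\iota}\sum_{i',j'}(-1)^{ij'}\,(y_{i'j'+}-y_{i'j'-}),\qquad (Es)_{ij\pm}=s_i .$$

*One channel.* For $s\in\mathbb R^2$ and any gate $S$, we have $Q(S\odot Es)=Es'$. Here

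$$s'_i=\tfrac12\sum_{i'}s_{i'}\big(r_{i'0}+(-1)^ir_{i'1}\big),\qquad r_{ij}=(S_{ij+}-S_{ij-})/\iota\in[-1,1].$$

Since $|r+r'|+|r-r'|\le2$ on $[-1,1]^2$, it follows that

$$\|s'\|_1\le\|s\|_1.\tag{5}$$

*Two channels.* Index the channels by $l\in\{0,1\}$. Let $\Omega=((-1)^{il})_{i,l}$ and $H=\Omega/\sqrt2$, so that $H^2=\mathbf I$. Define $P\in\mathbb R^{8\times2}$ by $P_{ij\pm,l}=0$ if $\pm(-1)^{(i+j)l}=1$, and $P_{ij\pm,l}=t_0$ otherwise.

For $s\in\mathbb R^{2\times2}$, consider $\sigma(P+Es)-\sigma(P)$. Its entry $(ij+,l)$ minus its entry $(ij-,l)$ equals $\iota(-1)^{(i+j)l}\psi(s_{il})$. Using $\sum_{j'}(-1)^{(i+l)j'}=2\cdot\mathbf 1[i=l]$, we obtain

$$Q\big[\sigma(P+Es)-\sigma(P)\big]H=E\,\Phi(s),\qquad \Phi(s)_{il}=\frac{(-1)^{il}}{\sqrt2}\big(\psi(s_{0i})+(-1)^i\psi(s_{1i})\big).\tag{6}$$

### C.2. The layered network

Choose $t>0$ with $0<t/\sigma(t)\le1+\varepsilon/2$, and put $P'=(PH-Q\sigma(P))/\sigma(t)$.

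Level 0 has two shared source nodes and two private source nodes. Each of the levels $1,\dots,K$ has two cells and two control nodes. Level $K+1$ has one output node. The matrices from level $k-1$ to level $k$ are

$$A_1=\begin{pmatrix}2P&E\\2P&0\\2t\mathbf I&0\end{pmatrix},\qquad A_k=\begin{pmatrix}Q&0&P'\\0&Q&P'\\0&0&\frac{t}{\sigma(t)}H\end{pmatrix}\ \ (2\le k\le K),\qquad A_{K+1}=(q,\,-q,\,0),$$

where $q$ is a row of $Q$ with $i=0$. Add one idle node to each of the levels $0,\dots,K$. It receives no input, and its column is chosen so that every $A_k$ has zero row sums.

Take $W^{(2)}=\dots=W^{(K)}=H$, and let $W^{(K+1)}$ be the first column of $H$. Suppose that $XW^{(1)}$ equals $\frac12\mathbf I$ on the shared sources, $s$ on the private sources, and zero on the idle node. By (6) and induction, the pre-activations on the two cells and the control nodes of level $k$ are

$$P+E\,\Phi^{k-1}(s),\qquad P,\qquad t\mathbf I .$$

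The output is therefore

$$f=\sigma\big(\Phi^K(s)_{00}\big).\tag{7}$$

Now consider a one-channel chain through $n$ consecutive matrices $A_k$, with input in the unit cube. The idle nodes matter only in the first step. On the control nodes, the Euclidean norm grows by at most the factor $1+\varepsilon/2$ per step.

After $j$ steps, the vector on each cell has the form $Es+z$ with $\|z\|_\infty\le C(1+\varepsilon/2)^j$. By (5), the next step gives $\|s'\|_1\le\|s\|_1+C\|z\|_\infty$. Summing a geometric series bounds the output of the chain by

$$C_1(1+\varepsilon/2)^n,\qquad C_1\ge1 .\tag{8}$$

### C.3. Realization by a quadratic filter

Let $b$ be a large integer constant. Replace each node of level $k$ by $b^{K+1-k}$ copies. Let $F$ have the entry $(A_k)_{vu}/b^{K+2-k}$ in the row of each copy of $v$ and the column of each copy of $u$, and zeros elsewhere. Thus $F$ averages over copies and then applies $A_k$. We have $F\mathbf 1=0$, $\|F\|_\infty\le C$ and $\|F^\top\|_\infty\le C/b$. Put

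$$G_0=F+F^\top-\operatorname{diag}(F^\top\mathbf 1).$$

This matrix is symmetric, and it satisfies $G_0\mathbf 1=0$ and $\|G_0-F\|_\infty\le C/b$. Since $\|F\|_2^2\le\|F\|_\infty\|F^\top\|_\infty$, we also have $\|G_0\|_2\le1$ for large $b$.

After one multiplication by $F$, a vector is constant on the copies of each node. A subsequent gate acts only through its averages over copies, which lie in $\mathcal I$. Hence (8) bounds $\Gamma_{n,1}(F)$.

Expand each factor of a chain as $F+(G_0-F)$. A term with $j$ factors $G_0-F$ has at most $j+1$ runs of $F$. Thus, for large $b$,

$$\Gamma_{k,1}(G_0)\le C_1\big(1+\varepsilon/2+CC_1/b\big)^k\le C_1(1+\varepsilon)^k .$$

Let $N_0$ be the order of $G_0$, and let $\Pi=\mathbf I-\mathbf 1\mathbf 1^\top/N_0$. For small $\tau>0$, the symmetric matrix $\Psi=\frac12(\mathbf I-\sqrt{\mathbf I-4\tau G_0})$ satisfies

$$\Psi\mathbf 1=0,\qquad\|\Psi\|_2<1/N_0,\qquad\Psi-\Psi^2=\tau G_0 .$$

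Then $\mathbf L=\Pi-\Psi$ has zero row sums and negative off-diagonal entries. It is therefore the Laplacian of a weighted graph. Since $\mathbf L(\mathbf I-\mathbf L)=\Psi-\Psi^2$, we have $G_0=g(\mathbf L)$ for $g(\lambda)=\lambda(1-\lambda)/\tau$.

Our graph consists of $2m$ disjoint components of this form, so $N\le mC^K$. Part (a) now follows from Theorem 1(a), because $\log(2N)$ and $\log(2m)$ are $O(K)$.

The features below are supported on level 0 and are constant on copies. For every parameter value, $X^{(k-1)}$ then vanishes on all levels $\ge k$. So $Z^{(k)}$ on level $k$ depends only on $A_k$ and on level $k-1$. The output node therefore computes exactly the network of C.2.

### C.4. The trajectory of SGD

Suppose $s=\operatorname{diag}(x_0,x_1)\,\Omega$. By (6), $\Phi(s)$ has the same form, with

$$x_0'=\frac{\psi(x_0)+\psi(x_1)}{\sqrt2},\qquad x_1'=\frac{\psi(x_0)-\psi(-x_1)}{\sqrt2}.$$

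If $x_0,x_1\ge0$ and $u=x_0+x_1$, then (4) places both new values between $\frac\gamma2u(1-\nu u/\beta)$ and $\frac\gamma2u(1+\nu u/\beta)$.

Fix a small constant $r>0$ with $4r\nu/(\beta(\gamma-1))\le\frac12$. Start from $x_0=x_1=x:=r\gamma^{-K}$, and let $u_k$ be the value of $u$ after $k$ steps. By induction, the two values stay nonnegative and

$$r\gamma^{k-K}\le u_k\le4r\gamma^{k-K},\qquad 0\le k\le K .$$

Indeed, the earlier upper bounds give $\sum_{j<k}\nu u_j/\beta\le\frac12$, so the product of the error factors lies in $[\frac12,2]$. It follows that $\Phi^K(x\Omega)_{00}\in[r/4,3r]$. For small $r$,

$$y:=\sigma\big(\Phi^K(x\Omega)_{00}\big)\in[r/8,\,3r].$$

Let $\mathcal D$ be uniform on the $2m$ output nodes, with label $y$. Define $\xi>0$ by

$$\xi^2=\frac{2xm}{y\gamma^K}\le\frac{16m}{\gamma^{2K}}\le1 .$$

In component $a$, the shared sources have the coordinate vectors $e_1,e_2$ as features. The private sources have features $\xi e_{2a+1},\xi e_{2a+2}$. Write $W^{(1)}$ as a shared $2\times2$ block, initialized at $\frac12\mathbf I$, followed by blocks $\omega_1,\dots,\omega_{2m}$, initialized at zero. Initialize the other weights as in C.2. The output of component $a$ is then (7) with $s=\xi\omega_a$.

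*First visit to a component.* While $\omega_a=0$, its two cells agree for all values of the other parameters. Its output is thus identically zero as a function of those parameters, and SGD changes only $\omega_a$.

To find the update, linearize (6) at zero. The first step sends $s$ to a matrix $\operatorname{diag}(x_0,x_1)\Omega$ with $x_0+x_1=\frac\gamma2\langle\Omega,s\rangle$. Each later step gives $x_0'=x_1'=\frac\gamma2(x_0+x_1)$. Hence $\nabla_{\omega_a}f=\frac14\xi\gamma^K\Omega$, and the update is

$$\omega_a=\frac{y\,\xi\,\gamma^K}{2m}\,\Omega,\qquad\text{so that}\qquad\xi\omega_a=x\Omega,\qquad\|\omega_a\|_2^2=\frac{ry}m .$$

The output of the component is now exactly $y$.

*Later visits.* The derivative of the loss is zero, so no parameter changes.

At most $m$ components are visited. Thus $\|W^{(1)}\|_2^2\le\frac14+3r^2\le1$ at all times, and the iterates stay in $\Theta_2$.

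Suppose that $n$ components have been visited and that they contain $J\ge n$ of the training samples. Then

$$R-R_{emp}=y^2\Big(\frac Jm-\frac n{2m}\Big)\ge\frac{y^2J}{2m}.$$

For $T\ge m$, each sample is drawn with probability at least $1-e^{-1}$. Therefore $\epsilon_{gen}\ge y^2/4\ge r^2/256$. ∎

## Appendix D: Proof of Theorem 4

### D.1. A sequence of triangles

Fix $n\ge3$ so large that $\chi=\cos(\pi/n)$ exceeds $q=1.05^{-1/(2n)}$. This is possible because $\chi^{2n}\to1$. Put $\mu=1/(100n)$ and $\zeta=\mu(\chi/q-1)>0$.

Take hubs $h_0,\dots,h_{K+1}$. Join $h_{k-1}$ to $h_k$ by three internally disjoint directed paths of $2n$ arcs each. Join the three midpoints $p_1,p_2,p_3$ by a triangle. *Stage $k$* consists of the inner nodes of these paths together with $h_k$. Stage 0 is $\{h_0\}$.

Write $v^-$ for the predecessor of an inner node $v$. Define a matrix $Q$ by $(Qy)_{h_0}=0$ and

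$$(Qy)_v=\begin{cases}-y_v-y_{v^-}-(y_{p_1}+y_{p_2}+y_{p_3}),& v\text{ a midpoint},\\ -y_v-y_{v^-},& v\text{ another inner node},\\ -\mu\big(y_v+0.35\sum_{u\to v}y_u\big),& v\text{ a hub other than }h_0.\end{cases}$$

Its entries are nonpositive, and $\|Q\|_\infty=5$. Let $0<\epsilon\le\min\{1/2000,\ \zeta/(2880n)\}$. In D.2 and D.3, $\hat G$ is any matrix with

$$\|\hat G-\mathbf I-\epsilon Q\|_\infty\le\zeta\epsilon/16 .\tag{9}$$

### D.2. One channel

Write $y_p\in\mathbb R^3$ for the values on the triangle of a stage. Let $\mathcal K$ be the set of vectors with $|y_{h_0}|\le1$ that satisfy the following conditions in each stage $k\ge1$:

- $|y_v|\le1$ on the inner nodes before the midpoints;
- $\|y_p\|_2\le\sqrt3$, and $|y_v|\le\sqrt3$ on the inner nodes after the midpoints;
- $V:=|y_{h_k}|+0.35\mu\big(\tfrac12\|y_p\|_2^2+\sum_{v}|y_v|\big)\le1$, where the sum is over the inner nodes after the midpoints.

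The first two conditions imply $V-|y_{h_k}|\le0.03$. The set $\mathcal K$ is convex and is preserved by all gates. It contains the cube of radius $\frac12$ and lies in the cube of radius 2.

We claim that $\mathbf I+\epsilon Q$ maps $\mathcal K$ into itself. On ordinary path nodes, we have $|y'_v|\le(1-\epsilon)|y_v|+\epsilon|y_{v^-}|$. On a triangle, the matrix $(1-\epsilon)\mathbf I-\epsilon\mathbf 1\mathbf 1^\top$ has norm $1-\epsilon$, and the input has norm at most $\epsilon\sqrt3$. So the first two conditions are preserved.

For the third, the path inequalities telescope, and their last terms cancel the input to the hub. Expanding $\|y'_p\|_2^2$ and using $\|(Qy)_p\|_2^2\le75$ gives

$$V'\le V-\epsilon\mu|y_{h_k}|+0.35\,\epsilon\mu\big[\,2\|y_p\|_1-\|y_p\|_2^2-(\mathbf 1^\top y_p)^2+38\epsilon\,\big].$$

Three signs cannot sum to zero, so $1\le\sum_i\big|1-|y_{p_i}|\big|+|\mathbf 1^\top y_p|$. The Cauchy–Schwarz inequality then yields

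$$2\|y_p\|_1-\|y_p\|_2^2-(\mathbf 1^\top y_p)^2=3-\sum_i(1-|y_{p_i}|)^2-(\mathbf 1^\top y_p)^2\le\tfrac{11}4 .$$

Therefore $V'\le(1-\epsilon\mu)V+\epsilon\mu(0.03+0.9625+0.007)\le1$, which proves the claim.

By (9) and convexity, $\hat G\mathcal K\subset(1+\zeta\epsilon/4)\mathcal K$. Hence

$$\Gamma^{[-1,1]}_{k,1}(\hat G)\le4(1+\zeta\epsilon/4)^k .\tag{10}$$

### D.3. Two channels

Assign the angles $\phi=0,\ 2\pi/3,\ -2\pi/3$ to the three paths of each stage. Give the $j$-th inner node $v$ of a path the amplitude and direction

$$a_v=q^j,\qquad e_v=(-1)^j(\cos\alpha,\sin\alpha),\qquad\alpha=\phi\min(j,2n-j)/n .$$

At the hubs, put $a_v=1$ and $e_v=(1,0)$. Let $Y_v=a_ve_v$, and note that $\frac12\le a_v\le1$.

The three rows of $Y$ on each triangle sum to zero. Along each arc $u\to v$, we have $-\langle e_v,e_u\rangle\ge\chi$. Using $1.05\,q^{2n}=1$ at the hubs, we obtain

$$\langle(QY)_v,e_v\rangle\ge\zeta a_v\qquad(v\ne h_0).\tag{11}$$

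Consider an operation that scales each row by its own factor in $[0,1]$ and also projects some rows onto one common line. In an orthonormal basis adapted to that line, it is a gate with entries in $[0,1]$. The changes of basis can be absorbed into the input and the matrices $U_j$, so chains can perform these operations.

The directions $e_v$ take at most $6n$ values. We cycle through them, and at each step we project the rows having the current direction onto that direction.

We claim that the scaling factors can be chosen so that the state after $k$ steps is $(1+\zeta\epsilon/2)^kY^k$, where:

- $Y^k$ vanishes on the stages below $k$;
- on the other stages, $\langle Y^k_v,e_v\rangle=a_v$;
- the component of $Y_v^k$ orthogonal to $e_v$ is at most $12\epsilon$ times the number of steps since the last projection of that row, or since the start.

This holds for $Y^0=Y$. If it holds at step $k$, the orthogonal components are at most $72n\epsilon$ and all rows have norm at most 2. Multiplication by $\hat G$ therefore moves each row by at most $12\epsilon$.

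For $v$ in a stage above $k$, row $v$ of $Q$ involves only stages $\ge k$. By (9) and (11),

$$\langle(\hat GY^k)_v,e_v\rangle\ge a_v+\zeta\epsilon a_v-360n\epsilon^2-\zeta\epsilon/8\ge(1+\zeta\epsilon/2)\,a_v .$$

Scaling these rows down, setting the others to zero and projecting establishes the claim at step $k+1$. Evaluating at $h_{K+1}$ gives

$$\Gamma^{[0,1]}_{K+1,2}(\hat G)\ge(1+\zeta\epsilon/2)^{K+1}.\tag{12}$$

### D.4. Realization by the given filter

Take $\lambda$ as in the theorem. Apply the mean value theorem to $g^2$ between $\lambda$ and the last earlier point where $g^2=g(0)^2$. This gives $\lambda_0\in(0,1)$ such that $g_0=g(\lambda_0)$ satisfies $|g_0|>|g(0)|$ and $g'(\lambda_0)/g_0>0$. Put $\epsilon'=\epsilon g_0/g'(\lambda_0)$.

For a node $v$ at $j$ arcs from $h_0$, prescribe the degree $D_v=b^{-j}$, where $b$ is a large constant. Define the undirected weights as follows.

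- Each arc $u\to v$ and each triangle edge $uv$ has weight $\epsilon'|Q_{vu}|D_v$.
- The loop at $v$ has weight $(1-\lambda_0-\epsilon'Q_{vv})D_v$.
- The remaining degree of $v$ goes to one extra ground node. It is positive for small $\epsilon$.

Let $L'$ be the submatrix of $\mathbf I-\mathbf D^{-1}\mathbf A$ obtained by deleting the ground node. It differs from $\lambda_0\mathbf I+\epsilon'Q$ only on reversed arcs, and by at most $3\epsilon'/b$ in $\|\cdot\|_\infty$. The power series of $g$ at $\lambda_0$ gives

$$\|g(L')/g_0-\mathbf I-\epsilon Q\|_\infty\le C(\epsilon^2+\epsilon/b),$$

with $C$ independent of $K$. Fix $\epsilon$ small and $b$ large. Then $\hat G=g(L')/g_0$ satisfies (9).

Finally, give the ground node a loop whose weight tends to infinity. Its row of the Laplacian tends to zero, so

$$G\longrightarrow\begin{pmatrix}g(L')&g(0)\mathbf 1-g(L')\mathbf 1\\0&g(0)\end{pmatrix}.$$

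For this limit, (12) bounds the two-channel gain below by $|g_0|^{K+1}(1+\zeta\epsilon/2)^{K+1}$. With one channel, the ground coordinate is at most $|g(0)|^k$ after $k$ steps, and it feeds the other nodes through bounded entries. Since $|g(0)|<|g_0|$, (10) and a geometric sum bound the one-channel gain by $C|g_0|^{K+1}(1+\zeta\epsilon/4)^{K+1}$.

The gains are continuous in $G$. A sufficiently heavy loop therefore proves the first assertion, with

$$\rho=\frac{1+\zeta\epsilon/2}{1+\zeta\epsilon/4}.$$

For the second assertion, note that $\|g(L')^{-1}\|_\infty\le C$. Theorem 1(b) applies to $g(L')$ with $B=C\sqrt K$ and $m=K^{O(K)}$. Give the ground nodes zero features. By continuity, the lower bound persists for $G$, up to a factor 2, when the loop is heavy enough. Compare it with Theorem 1(a) at width one, whose logarithmic factors are $K^{O(1)}$. ∎

## Appendix E: Proof of Proposition 1

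For $y\in\mathbb R^N$, let $p_j(y)=\max\|GD_1\cdots GD_jy\|_\infty$, where the $D_i$ range over diagonal matrices with entries in $[-1,1]$. Then $p_j(Gy)\le p_{j+1}(y)$ and $p_j(\mathbf 1)=\Gamma_{j,1}$. Also,

$$p_j(y)=\max_\varphi\sum_v\varphi_v|y_v|,$$

where $\varphi$ ranges over the entrywise absolute values of the rows of these products. In particular, $p_j$ is monotone in the absolute values of the coordinates.

Fix such a $\varphi$ and a matrix $Y\in\mathbb R^{N\times d}$. The numbers $a_{vu}=\varphi_vG_{vu}|Y|_u$ satisfy $\sum a_{vu}\epsilon_v\epsilon'_u\le p_{j+1}(|Y|)$ for all signs. Apply (P3) to the directions of the rows of $GY$ and $Y$, and maximize over $\varphi$. This gives

$$p_j(|GY|)\le\mathfrak K_d\,p_{j+1}(|Y|).$$

Gates and the matrices $U_j$ do not increase row norms. Every chain therefore satisfies

$$\|Z_{K+1}\|_{2,\infty}\le p_1(|Z_K|)\le\mathfrak K_d\,p_2(|Z_{K-1}|)\le\dots\le\mathfrak K_d^{\,K}p_{K+1}(\mathbf 1).\qquad∎$$

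## References

[1] T. N. Kipf, M. Welling, Semi-supervised classification with graph convolutional networks, ICLR, 2017.

[2] S. Verma, Z.-L. Zhang, Stability and generalization of graph convolutional neural networks, KDD, 2019.

[3] G. Yang, M. Li, H. Feng, X. Zhuang, Deeper insights into deep graph convolutional networks: Stability and generalization, arXiv:2410.08473.

[4] M. Hardt, B. Recht, Y. Singer, Train faster, generalize better: Stability of stochastic gradient descent, ICML, 2016.

[5] W. Cong, M. Ramezani, M. Mahdavi, On provable benefits of depth in training graph convolutional networks, NeurIPS, 2021.

[6] P. M. Esser, L. Chennuru Vankadara, D. Ghoshdastidar, Learning theory can (sometimes) explain generalisation in graph neural networks, NeurIPS, 2021.

[7] H. Tang, Y. Liu, Towards understanding the generalization of graph neural networks, arXiv:2305.08048.

[8] V. A. Martirosyan, D. Malitesta, H. Talbot, J. H. Giraldo, F. D. Malliaros, Generalization bounds for spectral GNNs via Fourier domain analysis, AISTATS, 2026, arXiv:2604.00918.

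[9] S. Lv, Generalization bounds for graph convolutional neural networks via Rademacher complexity, arXiv:2102.10234.

[10] G. Vardi, O. Shamir, N. Srebro, The sample complexity of one-hidden-layer neural networks, NeurIPS, 2022.

[11] A. Virmaux, K. Scaman, Lipschitz regularity of deep neural networks: Analysis and efficient estimation, NeurIPS, 2018.

[12] Z. Wang, G. Prakriya, S. Jha, A quantitative geometric approach to neural-network smoothness, NeurIPS, 2022.

[13] P. L. Combettes, J.-C. Pesquet, Lipschitz certificates for layered network structures driven by averaged activation operators, SIAM J. Math. Data Sci. 2 (2020).

[14] J.-L. Krivine, Théorèmes de factorisation dans les espaces réticulés, Séminaire Maurey–Schwartz, 1973–1974.

[15] J. F. Clauser, M. A. Horne, A. Shimony, R. A. Holt, Proposed experiment to test local hidden-variable theories, Phys. Rev. Lett. 23 (1969).

[16] M. X. Goemans, D. P. Williamson, Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming, J. ACM 42 (1995).

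[17] B. Misra, E. C. G. Sudarshan, The Zeno's paradox in quantum theory, J. Math. Phys. 18 (1977).

[18] J.-L. Krivine, Constantes de Grothendieck et fonctions de type positif sur les sphères, Adv. Math. 31 (1979).

[19] M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, 1991.

[20] P. L. Bartlett, D. J. Foster, M. Telgarsky, Spectrally-normalized margin bounds for neural networks, NeurIPS, 2017.
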